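# Worst-Case Limits on Angle Safeguards for Unconstrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguard may turn each of $m$ successive search directions in $N$ variables, $m\ge N\ge2$, through an angle of at most $\theta$ in order to keep the steps independent. Suppose each proposed direction may depend arbitrarily on the earlier steps. We show that the best value that can be guaranteed for the smallest singular value of the matrix of unit steps is
$$(m/N)^{1/2}(\sin\theta)^{(m-1)/(m-N+1)},$$
to within absolute constant factors. A safeguard attaining this order is given. The same limit holds for every deterministic method whose steps lie within $\theta<\pi/2$ of the negative gradient and are comparable to it in length. The functions that force it are smooth and strongly convex, with condition number independent of $N$ and $m$.

**Introduction.** A variable metric method observes curvature only along the steps that it takes. The rank two algorithm of Bass [1] recovers the inverse Hessian of a quadratic from any $N$ linearly independent steps. When a search direction falls in the span of the earlier steps of the cycle, the algorithm turns it out of that span through a small fixed angle. Powell [2] inserts special iterations for a similar purpose. A quantitative form of independence is a hypothesis in the convergence theory of Broyden's update [3] and of the symmetric rank one update [4]. We ask how much independence can be enforced by turning the steps.

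Kahan's triangular example [5] shows that Gram-Schmidt pivots can greatly overstate the smallest singular value. In the other direction, that value can be bounded below through the determinant [6], and product bounds on the condition number of successively appended columns are given in [7]. A small random perturbation gives a *fixed* matrix a polynomially bounded condition number [8], [9]. For adaptively chosen vectors with Gaussian perturbations, the least eigenvalue of the sum of their outer products eventually grows linearly [10]. These results concern particular matrices or perturbations. We know of no earlier determination of what the best safeguard can achieve.

In this paper, we determine it to within absolute constants, for all dimensions, cycle lengths and angles. With a cycle of $N$ steps and a fixed acute angle, exponential ill-conditioning cannot be avoided in the worst case. With a cycle of $2N$ steps, a small change in Bass's rule guarantees a smallest singular value of $e^{-1/2}\sin^2\theta$ in every dimension.

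The analysis of the safeguard uses two familiar devices, the growth of a determinant under rank one corrections, as in [11], and the trace of a resolvent, as in [12]. The main work lies in constructing proposals that defeat every safeguard.

**Statement of the Problem.** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $m\ge N\ge2$ and $0<\theta\le\pi/2$, and put
$$\alpha=\sin\theta,\qquad r=m-N+1,\qquad q=\frac{m-1}{r}=1+\frac{N-2}{r}.\tag{1}$$
For $k=1,\dots,m$, a unit $N$-vector $p_k$ is proposed. Before seeing the next proposal, the safeguard returns a unit vector $d_k$. This vector is *admissible* if $p_k'd_k\ge\cos\theta$, in which case
$$\|p_k-(p_k'd_k)d_k\|=\|d_k-(p_k'd_k)p_k\|\le\alpha.\tag{2}$$
Let
$$W_k=\sum_{i=1}^k d_id_i',\qquad \sigma=\lambda_{\min}(W_m)^{1/2}.$$
Thus $\sigma$ is the smallest singular value of the $N\times m$ matrix $D=[d_1,\dots,d_m]$.

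The number $\sigma$ measures how well the steps determine a Hessian $G$. Let the columns of $Y$ be the gradient changes divided by the step lengths. Suppose that $Y=GD+E$, where $\|E\|\le\epsilon$, and that $\sigma>0$. The symmetric part of $YD'W_m^{-1}$ is then within $\epsilon/\sigma$ of $G$. On the other hand, let $u$ be a unit vector with $\|D'u\|=\sigma$. The data $Y=GD$ are consistent with both $G$ and $G+(\epsilon/\sigma)uu'$, so no estimate can guarantee an error below $\epsilon/(2\sigma)$.

THEOREM 1. (1) *There is a safeguard which, for all proposals, returns admissible steps with*
$$\sigma\ge\max\{e^{-1/2},\ \tfrac17(m/N)^{1/2}\}\,\alpha^q.\tag{3}$$

(2) *There is a rule for choosing each $p_k$ from $d_1,\dots,d_{k-1}$ under which every admissible sequence of steps has*
$$\sigma\le\min\{r^{1/2}\alpha^{\lfloor q\rfloor},\ C(m/N)^{1/2}\alpha^q\},\tag{4}$$
*where $C$ is an absolute constant.*

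Part (2) applies to randomized safeguards as well, since it holds for every admissible sequence. It follows from Lemmas 2 and 3. Part (1) follows from Properties (1) and (2) of the algorithm given afterwards.

**Reducing a Quadratic Form on a Subspace.** We shall maintain a subspace $V$ on which the form $x'W_kx$ is under control. We write "$W\le M$ on $V$" if $x'Wx\le x'Mx$ for all $x$ in $V$. If $\Pi$ is the orthogonal projection on $V$, the *restrictions* of a vector $a$ and a matrix $P$ to $V$ are $\Pi a$ and $\Pi P\Pi$. Restriction does not change the forms $aa'$ and $P$ on $V$.

To *cut* after a step $d$ is to replace $V$ by a subspace of $V\cap d^\perp$ of dimension $\dim V-1$. The term $dd'$ vanishes on the new subspace. A bar denotes restriction to that subspace.

LEMMA 1. (1) *If the proposal is parallel to $a$, and an admissible step is followed by a cut, then $\|\bar a\|\le\alpha\|a\|$.*

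(2) *Let $P$ be positive semidefinite and restricted to $V$, and let $\dim V=n\ge1$. Then $n-1$ proposals, each followed by an admissible step and a cut, can be chosen so that the final restriction of $P$ has trace at most*
$$\frac{\operatorname{tr}P}{1+(n-1)(1-\alpha^2)}.$$

*Proof.* (1) By Eq. (2), the projection of $a$ on $d^\perp$ has length at most $\alpha\|a\|$. The new subspace lies in $d^\perp$.

(2) At each step, propose an eigenvector for the largest eigenvalue $\nu$ of the current restriction. Write that restriction as $bb'+P_1$, where $b$ is this eigenvector, $\|b\|^2=\nu$, and $P_1$ is positive semidefinite. By part (1), the cut lowers the trace by at least $(1-\alpha^2)\nu$.

Restriction does not increase the largest eigenvalue, so $\nu$ is always at least its final value $\nu_*$. The final subspace is a line, so $\nu_*$ is also the final trace. Hence $\nu_*\le\operatorname{tr}P-(n-1)(1-\alpha^2)\nu_*$. ∎

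LEMMA 2. *The proposals can be chosen so that every admissible sequence has $\sigma\le r^{1/2}\alpha^{\lfloor q\rfloor}$.*

*Proof.* Choose $p_1$ arbitrarily and let $V=d_1^\perp$. Now carry out $r$ rounds of $\lfloor q\rfloor$ steps each.

In the first step of a round, propose $d_1$ and do not cut. By Eq. (2), the restriction $v$ of this step has length at most $\alpha$. In each other step of the round, propose the direction of the current restriction of $v$, or any direction if it is zero, and cut. By Lemma 1, the restriction of $v$ has length at most $\alpha^{\lfloor q\rfloor}$ at the end of the round.

If steps remain after the $r$ rounds, propose anything and cut after each. There are $m-1-r=N-2$ cuts in all, so $V$ ends as a line. Only the first steps of the rounds contribute to $W_m$ on this line. Therefore $\sigma^2\le r\alpha^{2\lfloor q\rfloor}$. ∎

**Constructing the Worst Proposals.** Lemma 2 loses the fractional part of $q$. It also allows the remainders from all the rounds to accumulate in one direction. We remove the first loss by carrying a vector $a$ from each round into the next. We remove the second by using the last cuts to reduce $a$ and the largest accumulated remainder at the same time.

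LEMMA 3. *Let $K=4000$. The proposals can be chosen so that every admissible sequence has $\sigma\le2K^2(m/N)^{1/2}\alpha^q$.*

*Proof.* Suppose first that $\alpha^{q-1}\ge K^{-2}$, and propose the same vector $p$ at every step. The restriction of $W_m$ to $p^\perp$ has trace at most $m\alpha^2$. Hence
$$\sigma^2\le m\alpha^2/(N-1)\le2K^4(m/N)\alpha^{2q}.$$

From now on, assume $\alpha^{q-1}<K^{-2}$. Then $N\ge3$ and $\alpha<1$. Put
$$\ell=\log(1/\alpha),\qquad \delta=K\alpha^q,\qquad \gamma=\alpha/\delta,$$
$$n_0=\min(r,N-1),\qquad n_1=2+\lfloor r/\ell\rfloor,$$
$$w_n=\min(n,n_0)/n_0,\qquad \delta_n=\delta w_n^{1/2}.$$
The assumption gives
$$\gamma>\alpha^{-(q-1)/2}>1.\tag{5}$$
It also gives $(N-2)\ell/r>1$, so that $2\le n_1\le N-1$.

(a) *The construction.* We maintain a subspace $V\subset d_1^\perp$ of dimension $n$, a vector $a$ in $V$, and a positive semidefinite matrix $P$ restricted to $V$, such that
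$$W_k\le aa'+P\ \text{ on }V,\qquad \|a\|\ge\delta_n.\tag{6}$$
After an arbitrary first proposal, take $V=d_1^\perp$, $P=0$, and any $a$ in $V$ of length $\delta$. Each later step is one of the three moves below. A subscript $+$ denotes a new value. A vector required to be parallel to zero may have any direction in the current subspace.

*Move A*, made if $\alpha\|a\|\le\delta_n$. Let $c=\alpha\|a\|/\delta_n$, so that $\alpha\le c\le1$. Propose
$$p=(\alpha/\delta_n)a+(1-c^2)^{1/2}d_1,$$
and do not cut. Let $v$ be the restriction of the returned step $d$. Restricting the two vectors in Eq. (2) gives
$$\|v\|\le c+\alpha\le2c,\qquad (\alpha/\delta_n)a=(p'd)v+z,\qquad \|z\|\le\alpha.$$
Since $\delta_n<\alpha$, it follows that
$$aa'+vv'\le3vv'+2(\delta_n/\alpha)^2zz'.$$
Take $a_+$ parallel to $v$ and of length $4c$, and let $P_+=P+2(\delta_n/\alpha)^2zz'$. Then (6) is preserved, and
$$\|a_+\|=4\gamma w_n^{-1/2}\|a\|,\qquad \operatorname{tr}P_+\le\operatorname{tr}P+2\delta_n^2.\tag{7}$$

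*Move B*, made if $\alpha\|a\|>\delta_n$ and $n>n_0$. Propose $a/\|a\|$ and cut. Take $a_+$ parallel to $\bar a$ and of length $\alpha\|a\|$, and let $P_+=\bar P$. By Lemma 1, (6) is preserved.

*Move C*, made if $\alpha\|a\|>\delta_n$ and $n\le n_0$. Let $\nu$ be the largest eigenvalue of $P$. Let $b$ be a corresponding eigenvector, scaled so that $\|b\|^2=\nu$ and $a'b\ge0$. Put
$$t=\frac{\delta_n}{\alpha\|a\|}<1,\qquad z=ta+b.$$
Propose $z/\|z\|$ and cut. By Lemma 1, $\|\bar z\|\le\delta_n+\alpha\|b\|$. From $\bar z=t\bar a+\bar b$ we obtain
$$\|\bar a\|\le\frac{\delta_n+2\|b\|}{t},\qquad \bar a\bar a'+\bar b\bar b'\le3\bar a\bar a'+2\bar z\bar z'.$$
Take $a_+$ parallel to $\bar a$ and of length $2(\delta_n+2\|b\|)/t$, and let $P_+=\bar P-\bar b\bar b'+2\bar z\bar z'$. Since $P-bb'$ is positive semidefinite, so is $P_+$. Again (6) is preserved, and
$$\begin{aligned}\|a_+\|&=2\alpha(1+2\|b\|/\delta_n)\|a\|,\\ \operatorname{tr}P_+&\le\operatorname{tr}P-\nu+4\delta_n^2+4\alpha^2\nu.\end{aligned}\tag{8}$$

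Stop as soon as these rules call for an $(r+1)$st move A, or call for a cut when $n=n_1$. At most $1+r+(N-1-n_1)<m$ steps have then been taken.

(b) *The eigenvalues removed by move C.* There are at most $n_0\le r$ moves C. If there is one, then $r/\ell<n_1<n_0\le r$. Thus $\ell>1$ and $\alpha^2<1/7$. The trace of $P$ starts at zero and remains nonnegative, so (7) and (8) give $(1-4\alpha^2)\sum_C\nu\le6r\delta^2$. Therefore
$$\sum_C\nu\le14r\delta^2.\tag{9}$$

(c) *The construction stops for the first reason.* Suppose instead that it calls for a cut at $n=n_1$. Then $N-1-n_1$ cuts have been made, and $\alpha\|a\|/\delta_{n_1}>1$. Multiply the factors by which $\|a\|$ has changed, using
$$1+2\|b\|/\delta_n\le w_n^{-1/2}(1+2\|b\|/\delta).$$
This gives $1<F_1F_2F_3F_4$, where
$$F_1=\alpha^{N-n_1}(4\gamma)^r,\qquad F_2=\prod_Aw_n^{-1/2},$$
$$F_3=w_{n_1}^{-1/2}\prod_Cw_n^{-1/2},\qquad F_4=\prod_C2(1+2\|b\|/\delta).$$
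The products run over the moves of the indicated kind. We bound the four factors in turn.

Since $\gamma^r\alpha^{N-2}=K^{-r}$ and $\alpha^{2-n_1}\le e^r$, we have $F_1\le(4e/K)^r$.

For the next two factors, note that
$$\prod_{n\ge1}w_n^{-1}=n_0^{n_0}/n_0!\le e^{n_0}.\tag{10}$$
Suppose $j\ge1$ moves A are made at one value of $n$. Before the first, $\|a\|\ge\delta_n$, and before the last, $\|a\|\le\delta_n/\alpha$. Hence $\gamma^{j-1}\le1/\alpha$. By (5), $j\le1+2r/(N-2)$, and so
$$jn_0\le r+2r(N-1)/(N-2)\le5r.$$
Thus (10) gives $F_2\le e^{5r/2}$. The indices occurring in $F_3$ are distinct, so $F_3\le e^{r/2}$.

Finally, enlarge $F_4$ to exactly $r$ factors by including terms with $b=0$. By (9), the mean of $\|b\|/\delta$ over these factors is at most $14^{1/2}$. The inequality of the arithmetic and geometric means gives $F_4\le17^r$.

Altogether, $1<(68e^4/K)^r$. This is a contradiction, since $68e^4<4000$.

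(d) *The trace of $P$.* Consider
$$T=\operatorname{tr}P/\min(n,n_0).$$
A move A increases $T$ by at most $2\delta^2/n_0$. A move B does not increase it. In a move C, we have $\nu\ge\operatorname{tr}P/n$, and hence
$$(\operatorname{tr}P-\nu)/(n-1)\le\operatorname{tr}P/n.$$
By (8), that move increases $T$ by at most
$$\frac{4\delta_n^2+4\alpha^2\nu}{n-1}\le\frac{8\delta^2}{n_0}+\frac{\nu}{r}.$$
Here we used $n-1\ge n_1>r/\ell$ and $4\alpha^2\ell\le2/e<1$. Summing and using (9), we find that when the construction stops,
$$T\le(2r/n_0+8+14)\delta^2\le24(r/n_0)\delta^2\le48(m/N)\delta^2.\tag{11}$$

(e) *The remaining steps.* By (c), exactly $r$ moves A have been made, $n\ge n_1$, and $\alpha\|a\|\le\delta$. The number of steps remaining is
$$m-(1+r+N-1-n)=n-1.$$
Use one to propose $a/\|a\|$ and cut. Use the other $n-2$ on $P$, as in (2) of Lemma 1. On the final line, (6) gives
$$\sigma^2\le\delta^2+\frac{T\min(n,n_0)}{1+(n-2)(1-\alpha^2)}.$$
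If $\alpha^2\le1/2$, the denominator is at least $n/2$. If $\alpha^2>1/2$, it is at least
$$(n_1-1)(1-\alpha^2)\ge r(1-\alpha^2)/\ell\ge2\alpha^2r\ge n_0,$$
because $2\ell\le\alpha^{-2}-1$. In both cases, (11) gives
$$\sigma^2\le\delta^2+2T\le97K^2(m/N)\alpha^{2q}.$$
This proves the lemma. ∎

**Algorithm for Choosing the Step Direction.** Bass turns a proposal toward a vector perpendicular to all the earlier steps. After $N$ independent steps no such vector exists, so we use the direction in which the earlier steps are weakest.

Step (0) $W_0=0$, $k=1$.

Step (1) Receive $p_k$. Let $u$ be a unit eigenvector for the least eigenvalue of $W_{k-1}$, with $u'p_k\ge0$.

Step (2) If $u'p_k\ge\alpha$, let $d_k=p_k$. Otherwise let
$$d_k=(1-\alpha^2)^{1/2}\frac{p_k-(u'p_k)u}{\|p_k-(u'p_k)u\|}+\alpha u.$$

Step (3) $W_k=W_{k-1}+d_kd_k'$. If $k<m$, increase $k$ by 1 and go to Step (1).

When Step (2) turns the proposal, the angle is $\theta-\arcsin(u'p_k)\le\theta$. Thus $d_k$ is admissible, and in every case
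$$|u'd_k|\ge\alpha.\tag{12}$$

The lower bounds below use only (12). For $\alpha<1$, one may therefore choose the sign of the term $\alpha u$ as Bass does, to make $d_k$ as far downhill as possible. The turn is then at most $2\theta$. Since $p_k$ is a nonnegative combination of the two candidates, the chosen one is downhill whenever $p_k$ is.

**Properties of the Algorithm.** For $k\le N$, the matrix $W_{k-1}$ is singular, and $u$ is perpendicular to the earlier steps. Hence $d_1,\dots,d_N$ are independent, as the update in [1] requires. In the next two proofs, let $\tau=\sigma^2>0$. Every $W_k$ has least eigenvalue at most $\tau$. We also use
$$\left(\frac{m}{N-1}\right)^{N-1}=\left(1+\frac r{N-1}\right)^{N-1}\le e^r.\tag{13}$$

Property (1) $\sigma\ge e^{-1/2}\alpha^q$.

*Proof.* Let $\Phi_k=\prod_i\max(1,\lambda_i(W_k)/\tau)$. Then $\Phi_1\ge1/\tau$.

Suppose $W_{k-1}$ has $j$ eigenvalues greater than $\tau$, with product $\Delta$. Their eigenvectors are perpendicular to $u$. On the space spanned by these eigenvectors and $u$, the form $W_k$ has determinant at least $\Delta(u'd_k)^2$. By interlacing, the product of the $j+1$ largest eigenvalues of $W_k$ is at least as great. Therefore
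$$\Phi_k\ge\Phi_{k-1}(u'd_k)^2/\tau\ge\Phi_{k-1}\alpha^2/\tau.\tag{14}$$

The matrix $W_m$ has trace $m$ and least eigenvalue $\tau$. By (13) and the inequality of the means, $\Phi_m\le e^r\tau^{-(N-1)}$. Hence $\alpha^{2(m-1)}\tau^{-m}\le e^r\tau^{-(N-1)}$, which gives $\tau\ge\alpha^{2q}/e$. ∎

For $m=N$, this is a consequence of the determinant bound in [6]. With Lemma 2, it places the best guarantee for an $N$-step cycle between $e^{-1/2}\alpha^{N-1}$ and $\alpha^{N-1}$.

Property (2) $\sigma\ge\frac17(m/N)^{1/2}\alpha^q$.

*Proof.* For $m\le2N$, this follows from Property (1). Suppose $m>2N$, and let
$$\rho=m/N,\qquad Z_k=(\tau I+W_k)^{-1},$$
$$\Psi_k=\log\det(I+W_k/\tau)+\rho(N-\tau\operatorname{tr}Z_k).$$
Then $\Psi_0=0$. Put $t=1+d_k'Z_{k-1}d_k$ and $\beta=\tau d_k'Z_{k-1}^2d_k$. The formulas for a rank one correction give
$$\Psi_k-\Psi_{k-1}=\log t+\rho\beta/t\ge1+\log(\rho\beta).$$
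The last expression is the minimum of the preceding one over all $t>0$.

By (12), $\beta\ge\alpha^2/(4\tau)$, and for $k=1$ we have $\beta=1/\tau$. Thus
$$\Psi_m\ge m+m\log\frac{\rho}{4\tau}+2(m-1)\log\alpha.$$
Since $\tau\le\rho$ and $m/(N-1)\le2\rho$, we also have
$$\Psi_m\le m+\log2+(N-1)\log(3\rho/\tau).$$
Comparing these bounds, and using $m\le2r$ and $N\le r$, gives
$$(\tau/\rho)^r\ge4^{-m}3^{-N}\alpha^{2(m-1)}\ge48^{-r}\alpha^{2(m-1)}.$$
Since $48<7^2$, the property follows. ∎

This completes the proof of Theorem 1. We next treat two variations. The first is motivated by [3] and [4], where independence is required of every run of $m$ consecutive steps.

Property (3) Let $\lambda=e^{-2}(r/m)\alpha^{2q}$, and let the algorithm run indefinitely with the following change in Step (1). Among the sums $\sum_{i=j}^{k-1}d_id_i'$ with at most $m-1$ terms, including the empty sum, take the longest whose least eigenvalue is below $\lambda$. Use that sum in place of $W_{k-1}$. Then every $m$ consecutive steps have smallest singular value at least
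$$e^{-1}(r/m)^{1/2}\alpha^q.$$

*Proof.* Suppose some run of $m$ steps fails. Renumber its steps $1,\dots,m$, and let $W_k$ denote its partial sums. Each $W_{k-1}$ has least eigenvalue below $\lambda$, so its terms are among those of the sum selected at that step. Hence $u'W_{k-1}u<\lambda$.

Put $\tau=(N-1)\lambda/r$. By (12) and the Cauchy-Schwarz inequality,
$$\begin{aligned}\frac{\det(\tau I+W_k)}{\det(\tau I+W_{k-1})}&=1+d_k'(\tau I+W_{k-1})^{-1}d_k\\&\ge1+\frac{\alpha^2}{\tau+\lambda}\ge\frac{\alpha^2(1+\tau)}{\tau+\lambda}.\end{aligned}$$
Also, $\det(\tau I+W_1)=\tau^{N-1}(1+\tau)$, while (13) gives
$$\det(\tau I+W_m)<(\tau+\lambda)(1+\tau)^{N-1}e^r.$$
It follows that $(\tau+\lambda)^m>\tau^{N-1}\alpha^{2(m-1)}e^{-r}$.

Now $\tau+\lambda=m\lambda/r$ and $\tau/(\tau+\lambda)=(N-1)/m$. Using (13) again, we obtain $m\lambda/r>e^{-2}\alpha^{2q}$, contrary to the definition of $\lambda$. ∎

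The second variation allows special iterations, in the manner of [2].

Property (4) Suppose a safeguard may ignore the angle restriction on $j\le N-2$ of the steps $2,\dots,m$, chosen as it goes. Put $q_j=(m-1-j)/r$. The best guarantee for $\sigma$ then lies between $e^{-1/2}\alpha^{q_j}$ and $r^{1/2}\alpha^{\lfloor q_j\rfloor}$.

*Proof.* For the lower bound, take $d_k=u$ on $j$ of these steps. Each removes a factor $\alpha^2$ from (14).

For the upper bound, use the proof of Lemma 2 with rounds of $\lfloor q_j\rfloor\ge1$ admissible steps. Cut after every inadmissible step, and do not count it as part of a round. Such a cut lengthens no vector. All $r$ rounds are completed, and there are still $N-2$ cuts in all. ∎

**Test Problems.** So far the proposals have been arbitrary. We now give three examples in which the ill-conditioning is produced by an objective function. Let $g_k=\operatorname{grad}f(x_k)$, $h_k=x_k-x_{k-1}\ne0$, and $d_k=h_k/\|h_k\|$.

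The first example is Bass's algorithm applied to $f(x)=x'x$, with $x_0\ne0$, $H_0=I$, and his settings of $\alpha=0.1$ and step reduction by a factor of 10. We give a turned step the length of the step that was proposed.

The first trial point is $-x_0$ and is rejected, so $x_1=0.8x_0$. Thereafter $H_k=I-\frac12\Pi_k$, where $\Pi_k$ projects on the span of the first $k$ steps. This span contains $x_0$, and hence $x_k$. The proposed step is therefore $-x_k$, and it must be turned at every remaining iteration of the cycle. Consequently,
$$\|x_{k+1}\|=2\sin(\theta/2)\|x_k\|.$$
Since $x_N=-4h_1+h_2+\dots+h_N$ and $\|4h_1\|=\|x_1\|$, the $N$ steps have
$$\sigma\le\|x_N\|/\|x_1\|=(2\sin(\theta/2))^{N-1}.$$
For $N=20$, this is less than $1.1\times10^{-19}$.

The second example shows that, over $N$ steps, rapid convergence can itself force ill-conditioning. No restriction is placed on the directions after the first.

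THEOREM 2. *Let $\theta<\pi/2$. Suppose a deterministic method chooses $h_1$ from $f(x_0)$ and $g_0$, within the angle $\theta$ of $-g_0$. There is a strictly convex quadratic, with minimizer $x^*$ and condition number at most $(1+\alpha)/(1-\alpha)$, on which the first $N$ steps, if nonzero, satisfy*
$$\sigma\le2\|x_N-x^*\|/\|x_0-x^*\|.$$

*Proof.* Supply $f(x_0)=0$ and any unit vector $g_0$. Write $-g_0=d_1\cos\phi+v\sin\phi$, where $v$ is a unit vector perpendicular to $d_1$ and $0\le\phi\le\theta$. In the basis $d_1,v$, let
$$M=\begin{pmatrix}1&\tan\phi\\ \tan\phi&1+2\tan^2\phi\end{pmatrix}.$$
Its eigenvalues are $(1\pm\sin\phi)\sec^2\phi$. Extend $M$ as $\sec^2\phi$ times the identity on the orthogonal complement.

Take the quadratic with the supplied data at $x_0$ and Hessian $G=M\cos\phi/(2\|h_1\|)$. Then $2Gh_1=-g_0$, so $x^*=x_0+2h_1$. Hence
$$x_N-x^*=-h_1+h_2+\dots+h_N=Dc,$$
where $\|c\|\ge\|h_1\|=\|x_0-x^*\|/2$. ∎

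The third example realizes (4) for every $m$. For $\theta<\pi/2$ and $\Lambda\ge1$, call a deterministic rule a *$(\theta,\Lambda)$-method* if it computes $h_k$ from the function values and gradients at $x_0,\dots,x_{k-1}$, and if, whenever $g_{k-1}\ne0$,
$$-g_{k-1}'d_k\ge\|g_{k-1}\|\cos\theta,\qquad \Lambda^{-1}\le\|h_k\|/\|g_{k-1}\|\le\Lambda.\tag{15}$$
The method may use any amount of storage and computation.

THEOREM 3. *For every $(\theta,\Lambda)$-method and every $m\ge N\ge2$, there is a $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient, where*
$$\mu=\frac{\cos\theta}{32\Lambda^3},\qquad L=\frac{32\Lambda}{\cos\theta},$$
*on which the first $m$ steps have the following properties.*

(1) *Their directions satisfy* (4).

(2) *They satisfy $f(x_k)-f(x_{k-1})=\frac12g_{k-1}'h_k$ and $|g_k'h_k|\le\frac1{12}|g_{k-1}'h_k|$.*

(3) *There are a unit vector $u$ and a continuously differentiable function $\chi$, vanishing together with its gradient at $x_0,\dots,x_m$, such that $\chi(x)-\frac12(u'x)^2$ has a $6\sigma$-Lipschitz gradient.*

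The proof is given in the Appendix. By part (2), the usual strong Wolfe tests accept every step. By part (3), the method receives exactly the same data from $f+t\chi$ as from $f$, for every real $t$. Thus an added curvature $t$ along $u$, of either sign, is completely concealed by a further perturbation of curvature at most $6|t|\sigma$.

Applying our safeguard to $-g_{k-1}$, with $\|h_k\|=\|g_{k-1}\|$, gives a $(\theta,\Lambda)$-method that satisfies (3) whenever it takes $m$ steps. Part (1) is therefore sharp to within an absolute constant.

**Conclusions.** Against adaptive proposals, no choice of admissible turns improves on $\alpha^{N-1}$ for a cycle of $N$ steps. A large improvement is available only from a longer cycle or from steps that ignore the angle restriction. For fixed $\alpha<1$ and $N\le m\le2N$, Theorem 1 shows that error amplification polynomial in $N$ requires, and is obtained with, on the order of $N/\log N$ additional steps. Amplification bounded independently of $N$ requires, and is obtained with, on the order of $N$ additional steps.

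These results concern the information about the Hessian that the steps carry. They are not bounds on the number of iterations needed to minimize $f$. Theorems 2 and 3 concern deterministic methods, and the functions in Theorem 3 are in general not quadratic. The constant in Lemma 3 is large and has not been optimized, so Lemma 2 is the more useful bound for problems of moderate size. The main cost of the safeguard given here is one eigenvector computation per step.

**Appendix (Proof of Theorem 3).** We use the interpolation theorem of Taylor, Hendrickx and Glineur [13, Theorem 4]. Let $0\le\mu<L<\infty$. Finitely many triples $(x_i,f_i,g_i)$ are the points, values and gradients of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i$ and $j$,
$$R_{ij}\ge\frac{\|\Delta g\|^2/L+\mu\|\Delta x\|^2-2(\mu/L)\Delta g'\Delta x}{2(1-\mu/L)}.\tag{A.1}$$
Here $\Delta x=x_i-x_j$, $\Delta g=g_i-g_j$, and $R_{ij}=f_i-f_j-g_j'\Delta x$.

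The last term of the numerator is at most $(\mu/L)^{1/2}$ times the sum of the other two in absolute value. If $\mu/L\le1/4$, it is therefore sufficient that
$$R_{ij}\ge\|\Delta g\|^2/L+\mu\|\Delta x\|^2.\tag{A.2}$$

Let
$$\beta=\frac{\cos\theta}{4\Lambda},\qquad \eta=\frac{\cos\theta}{12\Lambda^2}.$$
Choose $p_1,\dots,p_m$ by the rule in (2) of Theorem 1, and let $p_{m+1}$ be any unit vector. Supply the method with
$$g_k=-\eta^kp_{k+1},\qquad f_0=0,\qquad f_k=f_{k-1}+\tfrac12g_{k-1}'h_k.$$
The data at $x_k$ depend only on steps already taken. By (15), every $d_k$ is admissible, so (4) holds. The relations in part (2) follow from the definitions, (15), and $\eta/\cos\theta\le1/12$.

It remains to interpolate these data. By (15),
$$-g_i'h_{i+1}\ge4\beta\eta^{2i},\qquad \|h_{i+1}\|\le\Lambda\eta^i.$$
For $i<j$, we therefore have $\|\Delta g\|\le2\eta^i$ and $\|\Delta x\|\le2\Lambda\eta^i$. Since the values $f_k$ decrease,
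$$R_{ij}\ge(2\beta-2\Lambda\eta)\eta^{2i}\ge\beta\eta^{2i}.$$
In the other order, separating the term $k=i+1$ gives
$$R_{ji}=\sum_{k=i+1}^j(\tfrac12g_{k-1}-g_i)'h_k\ge(2\beta-3\Lambda\eta)\eta^{2i}=\beta\eta^{2i}.$$
The stated constants are $L=8/\beta$ and $\mu=\beta/(8\Lambda^2)$. They satisfy $\mu/L\le1/4$ and make the right side of (A.2) at most $\beta\eta^{2i}$. The required function $f$ therefore exists. Since the method is deterministic, it takes the constructed steps on $f$. This proves parts (1) and (2).

For part (3), choose a unit vector $u$ with $\|D'u\|=\sigma$. If $\sigma=0$, take $\chi(x)=\frac12(u'(x-x_0))^2$. Otherwise, note that $\|h_{k+1}\|/\|h_k\|\le\Lambda^2\eta\le1/12$. For $i<j$, this gives
$$|u'\Delta x|\le\tfrac{12}{11}\sigma\|h_{i+1}\|,\qquad \|\Delta x\|\ge\tfrac{10}{11}\|h_{i+1}\|.$$
Thus $|u'\Delta x|\le\epsilon\|\Delta x\|$, where $\epsilon=6\sigma/5$.

Let $F(x)=\frac12(u'x)^2+\frac12\epsilon\|x\|^2$. For every ordered pair of iterates, the values and gradients of $F$ satisfy
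$$R_{ij}\ge\tfrac12\epsilon\|\Delta x\|^2,\qquad \|\Delta g\|\le2\epsilon\|\Delta x\|.$$
Hence they satisfy (A.1) with $\mu=0$ and $L=4\epsilon$. Let $\tilde F$ be the resulting interpolant, and put $\chi=F-\tilde F$. Then $\chi$ and its gradient vanish at every iterate. Finally,
$$\chi(x)-\tfrac12(u'x)^2=\tfrac12\epsilon\|x\|^2-\tilde F(x),$$
whose gradient has Lipschitz constant at most $5\epsilon=6\sigma$. ∎

**References.**

1. R. BASS, "A rank two algorithm for unconstrained minimization," *Math. Comp.*, v. 26, no. 117, 1972.

2. M. J. D. POWELL, "A Fortran subroutine for solving systems of nonlinear algebraic equations," in *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, editor), Gordon and Breach, London, 1970.

3. J. J. MORÉ & J. A. TRANGENSTEIN, "On the global convergence of Broyden's method," *Math. Comp.*, v. 30, 1976, pp. 523–540.

4. A. R. CONN, N. I. M. GOULD & PH. L. TOINT, "Convergence of quasi-Newton matrices generated by the symmetric rank one update," *Math. Programming*, v. 50, 1991, pp. 177–195.

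5. W. KAHAN, "Numerical linear algebra," *Canad. Math. Bull.*, v. 9, 1966, pp. 757–801.

6. Y. P. HONG & C.-T. PAN, "A lower bound for the smallest singular value," *Linear Algebra Appl.*, v. 172, 1992, pp. 27–32.

7. A. LOTFI, J. LANGOU & M. MEYSAMI, *Probabilistic Analysis of Least Squares, Orthogonal Projection, and QR Factorization Algorithms Subject to Gaussian Noise*, arXiv:2409.18905.

8. A. SANKAR, D. A. SPIELMAN & S.-H. TENG, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, v. 28, 2006, pp. 446–476.

9. S. CHENAKKOD, M. DEREZIŃSKI, X. DONG & M. RUDELSON, *Well-Conditioned Oblivious Perturbations in Linear Space*, arXiv:2604.23193.

10. S. KANNAN, J. MORGENSTERN, A. ROTH, B. WAGGONER & Z. S. WU, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," *Advances in Neural Information Processing Systems*, v. 31, 2018.

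11. Y. ABBASI-YADKORI, D. PÁL & C. SZEPESVÁRI, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, v. 24, 2011.

12. J. BATSON, D. A. SPIELMAN & N. SRIVASTAVA, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, v. 41, 2012, pp. 1704–1721.

13. A. B. TAYLOR, J. M. HENDRICKX & F. GLINEUR, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Programming*, v. 161, 2017, pp. 307–345.
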